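# Ecological Regression with Point Identification of Contextual Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** In ecological inference (EI), contextual effects are usually assumed away, bounded, or identified through a parametric distribution. We show that they can be point identified when both the contextual mean curves and the distribution of precinct heterogeneity are unknown. Our model lets the composition of a precinct exponentially tilt an unknown baseline distribution on the unit square. For a generic baseline, aggregate data identify every bounded contextual effect. For linear tilts we treat every nondegenerate baseline: at most two models fit the data, and only one unless the baseline has a mirror symmetry. We also construct a confidence interval for the district level parameter with guaranteed coverage for every number $p$ of precincts. For a generic baseline and any Lipschitz contextual effect, its length is $p^{-1/2+o(1)}$.

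MSC2020 Classification Codes: 62P25, 62G15, 44A12

## 1 Introduction

Suppose that each precinct $i$ reports its proportion $X_i$ of black voters and the vote share $T_i$ of a candidate. The goal of ecological inference is to recover how each group voted. The bounds of Duncan and Davis (1953, hereafter DD) need no model but are often wide. The regression of Goodman (1953) gives a point, provided that the mean behavior of each group does not depend on $X_i$. Such dependence is called a contextual effect, and it is the main obstacle in EI.

Jiang, King, Schmaltz and Tanner (2018, hereafter JKST) allow the group means to be linear in $X_i$. One slope is then unidentified, and they use the DD bounds to confine it to an interval. Their interval for the district level parameter generally does not shrink to a point. Their Example 6 also shows that nonlinear effects can make it miss the truth without changing the regression of $T_i$ on $X_i$.

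Later work bounds the group means under sign restrictions (Elzayn et al. 2025), or identifies them by assuming that observed covariates remove the contextual effect (McCartan and Kuriwaki 2025; Kuriwaki and McCartan 2026). Parametric models with contextual effects are given by King (1997, Chapter 9) and Imai, Lu and Strauss (2008). Wakefield (2004) warns that identification obtained from a chosen nonlinear form depends on that form and tends to be unstable.

We start from two ideas in JKST. The first, which they trace to King, is that the boundedness of voting proportions is informative about contextual effects. The second is their closing suggestion to model the residuals, which they propose for precinct level inference. We assume that the distributions of the precinct level proportions at different compositions are exponential tilts of one unknown distribution. This leaves both mean curves free, and it turns out to identify them.

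Tilting an unspecified baseline is a familiar device when the response is observed (Rathouz and Gao 2009). Here only a projection is observed, so the data form an exponential Radon transform. We borrow two ideas from tomography. One is that different views of such a transform obey consistency conditions (Aguilar, Ehrenpreis and Kuchment 1996). The other is that consistency conditions can reveal an unknown attenuation (Natterer 1983).

The closest results we know are due to Hertle (1988) and Solmon (1995), who identify one constant attenuation unless the source is radial. Kuchment and Shneiberg (1994) invert the transform for a known direction dependent attenuation. Stefanov (2014) proves local uniqueness for an attenuation that varies in space. In our problem two functions of the direction are unknown, the total mass of each view is unobserved, and the range of directions may be arbitrarily short. The case without contextual effects is the random coefficient regression of Beran and Hall (1992); see also Gaillac and Gautier (2021).

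This paper has three main results.

1. For a generic baseline, every bounded contextual effect is point identified, against all competing baselines and effects (Theorem 1).
2. For linear tilts, genericity can be replaced by an explicit condition, and the ambiguity is at worst twofold (Theorem 2).
3. The district level parameter has a confidence interval with finite sample coverage and nearly parametric length (Theorem 3).

Section 2 defines the model, and Sections 3 to 5 give these results. Section 6 contains examples. Sections 7 and 8 discuss limitations and open questions. Two longer proofs are in the Appendices.

## 2 A tilted contextual model

Let $\beta_i=(\beta_i^b,\beta_i^w)\in[0,1]^2$ hold the voting proportions of the two groups in precinct $i$, and let $N_i>0$ be its size. Put $\theta(x)=(x,1-x)$ and $\theta'=(1,-1)$, so that $\theta(x)=\theta(0)+x\theta'$. The accounting identity and the district level parameter are
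$$T_i=\theta(X_i)\cdot\beta_i,\qquad B=\sum_{i=1}^p\omega_i\beta_i^b,\qquad \omega_i=\frac{N_iX_i}{\sum_jN_jX_j}.$$

A *baseline* is any probability distribution $P$ on $[0,1]^2$. It is *nondegenerate* if it is not concentrated on a line. Its transform
$$M(z)=\int e^{z\cdot\beta}\,P(d\beta)$$
is entire on $\mathbb C^2$, positive on $\mathbb R^2$, and bounded by $e^{2|z|}$. For real $z$, put $K=\log M$ and define the tilt
$$P_z(d\beta)=e^{z\cdot\beta}P(d\beta)/M(z).$$
The mean of $P_z$ is $\nabla K(z)\in[0,1]^2$.

**Assumption 1** (Tilted contextual effects.) *The vectors $(\beta_i,X_i,N_i)$ are iid, and $X_i$ has infinite support. Given $(X_i,N_i)$, the law of $\beta_i$ is $P_{\gamma(X_i)}$, for an unknown baseline $P$ and an unknown bounded measurable $\gamma:[0,1]\to\mathbb R^2$.*

The contextual mean curves are
$$m(x)=(m^b(x),m^w(x))=\nabla K(\gamma(x)).$$
If $P$ has full support, then $\nabla K$ is a diffeomorphism of $\mathbb R^2$ onto $(0,1)^2$ (Brown 1986, Theorem 3.6). Hence every pair of measurable mean curves bounded away from 0 and 1 is allowed, including the linear curves of JKST. The assumption restricts how the residuals change with the means. At each composition, the law of $\beta_i$ is the one closest to $P$ in Kullback–Leibler divergence among laws with the required mean.

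A *rival* of $(P,\gamma)$ is a pair $(\tilde P,\tilde\gamma)$, as in Assumption 1, that gives the same law of $(X_i,T_i)$. It is *trivial* if it also gives the same law of $(X_i,\beta_i)$. For example, $(P_z,\gamma-z)$ is a trivial rival. If all rivals are trivial, then both mean curves and the large sample limit of $B$ are identified.

## 3 Identifying unrestricted contextual effects

### 3.1 Intuition behind the identification

The observable conditional moment generating function is
$$\phi_x(s)=E(e^{sT_i}\mid X_i=x)=\frac{M(\gamma(x)+s\theta(x))}{M(\gamma(x))}.\tag{1}$$
Precincts of composition $x$ therefore display $M$, up to a factor, along the line
$$\ell_x=\gamma(x)+\mathbb R\,\theta(x).$$
The direction of this line is known, but its position is not.

Any two of these lines cross, and at the crossing they must display the same value of $M$. With $n$ compositions there are $3n$ unknown positions and factors, and $n(n-1)/2$ crossings. For large $n$, a wrong placement of the lines should satisfy all these equations only by coincidence. The next definition lists the coincidences that we exclude.

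### 3.2 Theory

Write $W=(M,\partial_1M,\partial_2M)$, and let $\partial_\zeta$ be the derivative in direction $\zeta$. In the following definition, $x_1,\dots,x_{22}$ are distinct reals and $c_i>0$. The points $z_{ij}$ are the crossings of real lines with directions $\theta(x_i)$, no three of which are concurrent. All these quantities are unknowns.

**Definition 1** (Rigid baseline.) *A baseline is rigid if none of the following five systems has a solution.*

- **(R1)** $M(z+k\theta(x)+\delta)=cM(z+k\theta(x))$ for $k=1,\dots,7$, with $x,c\in\mathbb R$, $z\in\mathbb R^2$ and $\delta\in\mathbb R^2\setminus\{0\}$.
- **(R2)** $c_iM(z_{ij}+\delta_i)=c_jM(z_{ij}+\delta_j)$ for all $i<j$, with distinct $\delta_i\in\mathbb R^2$.
- **(R3)** For each $k=0,\dots,20$, the numbers $c_i\partial_{\theta(x_i)}^kM(z_i)$ are the values at $x_i$ of a polynomial of degree at most $k$, with distinct $z_i\in\mathbb R^2$.
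- **(R4)** $(v_i-v_j)\cdot W(z_{ij})=0$ for all $i<j$, with distinct $v_i\in\mathbb R^3$.
- **(R5)** $v\cdot\partial_\zeta^kW(z)=0$ for $k=0,\dots,12$, with $z\in\mathbb R^2$, $\zeta\in\mathbb C^2\setminus\{0\}$ and $v\in\mathbb C^3\setminus\{0\}$.

Identification uses (R1) to (R3). The last two systems are used for the rate in Section 5. A degenerate baseline solves (R5), so rigid baselines are nondegenerate. Rigidity involves neither $\gamma$ nor the law of $X_i$, and almost every baseline has it in the following sense.

**Proposition 1** *There is an absolute constant $n_0$ with the following property. Let $P$ dominate a positive multiple of Lebesgue measure on some disc. Let $\psi\ge0$ be a nonzero smooth function supported in that disc. Then for Lebesgue almost every sufficiently small real polynomial $q$ of degree at most $n_0$, the measure*
$$P(d\beta)+q(-\partial)\psi(\beta)\,d\beta$$
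*is a rigid baseline after normalization.*

*Moreover, the rigid baselines form a dense $G_\delta$ set, both among all baselines in the weak topology and among densities in $L^1$.*

The proof is in Appendix A.

**Theorem 1** *Under Assumption 1, if $P$ is rigid, then every rival of $(P,\gamma)$ is trivial. This holds for every $\gamma$ and every law of $X_i$ with infinite support. The rival baseline need not be rigid.*

For any rival, let $\mathcal X$ be the set of $x$ with $\tilde\phi_x=\phi_x$. It has probability one, so it is infinite. Put $\delta=\gamma-\tilde\gamma$. By (1), there are numbers $c(x)>0$ such that
$$\tilde M(z)=c(x)M(z+\delta(x))\qquad\text{for } z\in\tilde\ell_x,\ x\in\mathcal X.\tag{2}$$

**Lemma 1** *For any baseline $P$, if $\delta(x)=\delta_0$ for infinitely many $x\in\mathcal X$, then $\tilde P=P_{\delta_0}$.*

Proof: Choose distinct such points $x_n$ converging to some $x_*$. Evaluating (2) at the crossings shows that all $c(x_n)$ equal one number $c$. Thus the entire function $F=\tilde M-cM(\cdot+\delta_0)$ vanishes on every $\tilde\ell_{x_n}$.

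Take a real line that avoids the countably many crossings and is parallel neither to $\theta(x_*)$ nor to any $\theta(x_n)$. Since $\tilde\gamma$ is bounded, this line meets the $\tilde\ell_{x_n}$ in a bounded infinite set, so $F$ vanishes on it. The union of such lines is dense in $\mathbb R^2$. Hence $F=0$. Q.E.D.

Proof of Theorem 1: Suppose that $\delta$ takes infinitely many values on $\mathcal X$, and choose a sequence $x_n\in\mathcal X$ with distinct $\delta(x_n)$.

If infinitely many of the lines $\tilde\ell_{x_n}$ pass through one point $z$, differentiate (2) along 22 of them:
$$c(x_n)\,\partial_{\theta(x_n)}^kM(z+\delta(x_n))=\partial_{\theta(x_n)}^k\tilde M(z).$$
The right side is a polynomial in $x_n$ of degree at most $k$. This solves (R3).

Otherwise every point lies on only finitely many of the lines. We can then choose 22 of them successively, with no three concurrent. Evaluating (2) at their crossings solves (R2).

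Both cases contradict rigidity. So $\delta$ takes finitely many values on $\mathcal X$, and takes some value $\delta_0$ infinitely often. Lemma 1 gives $\tilde P=P_{\delta_0}$.

For any $x\in\mathcal X$, equation (2) now says that $M(\cdot+\delta(x))$ and $M(\cdot+\delta_0)$ are proportional on $\tilde\ell_x$. Since (R1) has no solution, $\delta(x)=\delta_0$. Therefore $\tilde P_{\tilde\gamma(x)}=P_{\gamma(x)}$ on $\mathcal X$. Q.E.D.

## 4 Linear tilts with an arbitrary baseline

Call a pair *linear* if $\gamma$ is affine. After absorbing the intercept into $P$, we can write
$$\gamma(x)=x\,\{g\,\theta(0)+h\,\theta'\}.$$
Here $g$ is the sum of the slopes of the two coordinates of $\gamma$. Let $D=\beta^b-\beta^w$.

**Definition 2** (Mirror symmetry.) *A baseline has a mirror symmetry if there are $z\in\mathbb R^2$ and $x_0,t_0\in\mathbb R$ such that $(S,D)$ and $(-S,D)$ have the same law under $P_z$, where $S=\theta(x_0)\cdot\beta-t_0$.*

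**Theorem 2** *Under Assumption 1, let $(P,\gamma)$ be linear and $P$ nondegenerate. Then at most two laws of $(X_i,\beta_i)$ arising from linear pairs produce the observed law of $(X_i,T_i)$. If there is a nontrivial linear rival, then $\tilde g=-g\ne0$ and $P$ has a mirror symmetry.*

The boundedness of voting proportions enters through Liouville's theorem, which says that a harmonic function on the plane with at most linear growth is affine.

**Lemma 2** *Let $f$ be a bounded real analytic function on $\mathbb R^2$. Suppose that, for all small real $u,v$,*
$$(u-v)f(u+v,uv)=\chi(u)-\chi(v),$$
*where $\chi$ is real analytic near 0. Then $f$ is constant.*

Proof: The identity persists for small complex $u,v$. Setting $v=\bar u$ gives
$$(\operatorname{Im}u)\,f(2\operatorname{Re}u,|u|^2)=\operatorname{Im}\chi(u).$$
The left side is real analytic on $\mathbb C$ and harmonic near 0, so it is harmonic everywhere. It is bounded by a multiple of $|\operatorname{Im}u|$, so it is a constant multiple of $\operatorname{Im}u$. Thus $f$ is constant on an open set, and hence everywhere. Q.E.D.

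Proof of Theorem 2: Index the pair and a linear rival by $j=1,2$, and write their tilts as $x\gamma_j$. The two functions
$$\Lambda(x,s)=K_j(x\gamma_j+s\theta(x))-K_j(x\gamma_j)$$
agree for all $s$ and infinitely many $x\in[0,1]$. By analyticity they agree on $\mathbb R^2$.

Let $H_j(z)=\lim_{t\to\infty}K_j(tz)/t$ be the support function of the support of $P_j$. Each $K_j$ is Lipschitz. Dividing $\Lambda$ by $|s|$ and letting $s\to\pm\infty$ shows that $H_1$ and $H_2$ agree at all $\pm\theta(x)$. By homogeneity and continuity, $H_1=H_2=H$. In particular both baselines are nondegenerate.

*Case $g_1=g_2=g$.* Put $f(t)=H(g\theta(0)+t\theta')$. Dividing $\Lambda$ by $x$ and letting $x\to\infty$ gives
$$f(h_1+s)-f(h_1)=f(h_2+s)-f(h_2)\qquad\text{for all } s.$$
If $h_1\ne h_2$, then $f(t)/t$ has the same limit at $+\infty$ and $-\infty$. These limits are the maximum and minimum of $D$ on the support, which contradicts nondegeneracy. So $\gamma_1=\gamma_2$, and Lemma 1 gives $P_1=P_2$.

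*Case $g_1\ne g_2$.* Choose $x_0,s_0$ with $s_0=g_jx_0-h_j$ for both $j$. Write $x=x_0+\xi$, $s=s_0+\eta$ and $z_j=x_0\gamma_j+s_0\theta(x_0)$. Then
$$x\gamma_j+s\theta(x)=z_j+(g_j\xi+\eta)\theta(x_0)+\xi\eta\,\theta'.$$
Define $J_j(y_1,y_2)=K_j(z_j+y_1\theta(x_0)+y_2\theta')-K_j(z_j)$. The function
$$\begin{aligned}R(\xi,\eta)&=\Lambda(x,s)-\Lambda(x,s_0)-\Lambda(x_0,s)+\Lambda(x_0,s_0)\\&=J_j(g_j\xi+\eta,\xi\eta)-J_j(g_j\xi,0)-J_j(\eta,0)\end{aligned}$$
does not depend on $j$. Let $r_{kn}$ be its Taylor coefficient of $\xi^k\eta^n$. Binomial expansion of the last line gives
$$r_{kn}=g_j^{\,k-n}r_{nk}\qquad\text{for } k>n,\ j=1,2.\tag{3}$$

Suppose first that $|g_1|\ne|g_2|$. By (3), $r_{kn}=0$ whenever $k\ne n$, so near 0 the function $R$ depends only on $\xi\eta$. Choose $j$ with $g_j\ne0$, drop the index, and put $\lambda(u)=J(u,0)$. Then
$$J(u+v,uv/g)-\lambda(u)-\lambda(v)$$
is a function of $uv$ near 0. Applying $u\partial_u-v\partial_v$ gives
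$$(u-v)\,\partial_1J(u+v,uv/g)=u\lambda'(u)-v\lambda'(v).$$
The function $\partial_1J$ is a tilted mean of $\theta(x_0)\cdot\beta$, so it is bounded. By Lemma 2 it is constant. Then $\theta(x_0)\cdot\beta$ has variance zero, a contradiction.

Hence $g_2=-g_1\ne0$. Now (3) gives $r_{kn}=0$ for odd $k+n$, so $R(-\xi,-\eta)=R(\xi,\eta)$. Take $j=1$, drop the index, and put $\chi(u)=J(u,0)-J(-u,0)$. Then
$$J(u+v,uv/g)-J(-u-v,uv/g)=\chi(u)+\chi(v).$$
Set $v=\bar u$. As in Lemma 2, the left side is harmonic on $\mathbb C$. It is bounded by a multiple of $|\operatorname{Re}u|$, so it equals $4t_0\operatorname{Re}u$ for some $t_0$. By analyticity, $J(y_1,y_2)-t_0y_1$ is even in $y_1$. This is the mirror symmetry.

Finally, two nontrivial linear rivals would have the same coefficient $-g$ and would be rivals of each other. They coincide by the first case. Q.E.D.

## 5 Finite sample confidence intervals for $B$

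**Assumption 2** *The variable $X_i$ takes values in a compact interval $I\subset[0,1]$, on which its law $\nu$ has a density bounded away from zero. Also $EN_i^2<\infty$, the function $E(N_i\mid X_i=x)$ is Lipschitz, and $\gamma$ is Lipschitz on $I$ with a known constant $L$.*

Let $l$ be the left endpoint of $I$, and normalize $\gamma(l)=0$. We consider two settings, each with a class $\mathcal M$ of candidate pairs.

- **(a)** $P$ is rigid. The class $\mathcal M$ contains all $(\tilde P,\tilde\gamma)$ such that $\tilde\gamma$ is $L$-Lipschitz on $I$ and $\tilde\gamma(l)=0$.
- **(b)** $P$ is nondegenerate without a mirror symmetry, and $\gamma$ is affine with $g\ne0$. The class $\mathcal M$ contains those candidates from (a) for which $\tilde\gamma$ is affine.

In both settings the candidate baseline is unrestricted.

Order the precincts so that $X_1\le\dots\le X_p$. Let $\tilde\mu_k(x)$ be the value of $E(T_i^k\mid X_i=x)$ under a candidate. Fix $\alpha\in(0,1)$, and *accept* the candidate if
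$$\max_{n\le p}\left|\frac1p\sum_{i\le n}\{T_i^k-\tilde\mu_k(X_i)\}\right|\le\sqrt{\frac{\log(2^{k+2}/\alpha)}{2p}}\qquad\text{for all } k\ge1.\tag{4}$$
Each candidate gives a value $\tilde B=\sum_i\omega_i\tilde m^b(X_i)$. Define
$$CI=[\inf\tilde B-t_p,\ \sup\tilde B+t_p]\cap DD,\qquad t_p^2=\tfrac12\log(4/\alpha)\sum_i\omega_i^2.$$
The infimum and supremum run over accepted candidates, and $DD$ is the Duncan–Davis bound for $B$. If no candidate is accepted, $CI$ is empty.

**Theorem 3** *Let Assumptions 1 and 2 hold.*

*(i) If $(P,\gamma)\in\mathcal M$, then $\Pr(B\in CI)\ge1-\alpha$ for every $p$, with no condition on the baseline.*

*(ii) In setting (a) or (b), for every $\varepsilon>0$, all points of $CI$ lie within $O_{\rm p}(p^{-1/2+\varepsilon})$ of $B$.*

Part (ii) rests on a stability estimate. For a function $f$ on $I$ with values in a Hilbert space, put
$$\|f\|_*=\sup_{y\in I}\left\|\int_l^yf\,d\nu\right\|.$$
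Let $\rho=3L+3$. We regard $\phi_x$ as an element of $\mathcal H$, the space of square integrable complex functions on the circle $|s|=\rho$, viewed as a real Hilbert space.

**Proposition 2** *In setting (a) or (b), for every $\tau\in(0,1)$ there is a constant $C$ such that all candidates in $\mathcal M$ satisfy*
$$\|\tilde m-m\|_*\le C\,\|\tilde\phi-\phi\|_*^{\,\tau}.$$

The proof is in Appendix B.

Proof of Theorem 3: We use the maximal form of Hoeffding's (1963) inequality. If independent centered variables have ranges of lengths $a_i$, their partial sums satisfy
$$\Pr\Big(\max_n|S_n|>t\Big)\le2\exp\Big(-2t^2\Big/\sum_ia_i^2\Big).$$

Condition on all $(X_i,N_i)$. The true pair violates (4) with probability at most $\sum_{k\ge1}2^{-k-1}\alpha=\alpha/2$. Put $B_0=\sum_i\omega_im^b(X_i)$. Then $|B-B_0|>t_p$ also has probability at most $\alpha/2$. Since $B\in DD$ always, this proves (i).

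For (ii), apply the same bound to the true pair with an arbitrarily small level in place of $\alpha$. With (4), this gives
$$\max_n\left|\frac1p\sum_{i\le n}(\tilde\mu_k-\mu_k)(X_i)\right|\le O_{\rm p}(1)\sqrt{k/p},$$
uniformly over $k$ and accepted candidates. Multiply the sums by $s^k/k!$ and add over $k$. The corresponding partial sums of $\tilde\phi-\phi$ are then $O_{\rm p}(p^{-1/2})$ in $\mathcal H$.

The functions $\tilde\phi$ and $\tilde m$ are bounded and Lipschitz in $x$, uniformly over $\mathcal M$. The empirical distribution function of $X_i$, with or without weights $N_i$, is uniformly within $O_{\rm p}(p^{-1/2})$ of its expectation. Integration by parts therefore gives, uniformly over accepted candidates,
$$\|\tilde\phi-\phi\|_*=O_{\rm p}(p^{-1/2}),$$
$$\tilde B-B_0=\frac{\int x\,E(N_i\mid X_i=x)\,(\tilde m^b-m^b)(x)\,d\nu(x)}{E(N_iX_i)}+O_{\rm p}(p^{-1/2}).$$
Another integration by parts bounds the last integral by $C\|\tilde m-m\|_*$. This is $O_{\rm p}(p^{-\tau/2})$ by Proposition 2. Finally, $t_p$ and $B-B_0$ are $O_{\rm p}(p^{-1/2})$. Q.E.D.

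**Remark 1** The exponent $1/2$ cannot be improved. If $P$ has a density, then even with $(P,\gamma)$ known, $B$ given the data is asymptotically normal with standard deviation of order $p^{-1/2}$.

## 6 Analytic examples

**Example 1** (Effects that cancel in the regression.) Let $X_i$ be uniform on $[0,1]$ and $N_i$ constant. Take
$$m^b(x)=\tfrac13-0.3(1-x^2),\qquad m^w(x)=\tfrac13+0.3x(1+x).$$
These means are a case of Example 6 of JKST, and $E(T_i\mid X_i)=1/3$. The regression bound of JKST converges to $[2/9,4/9]$, which misses the limit $11/60$ of $B$.

Realize these means by tilting any rigid baseline with full support. The required $\gamma$ is smooth. For $L$ at least its Lipschitz constant, our interval shrinks to $11/60$ at the rate in Theorem 3.

**Example 2** (King's extended model.) Let $\beta_i$ given $X_i=x$ be $N(a_0+xa_1,\Sigma)$ truncated to the square. This is a linear pair with $\gamma(x)=x\Sigma^{-1}a_1$.

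A mirror symmetry must preserve the square and $D$, so it must be the map $(\beta^b,\beta^w)\mapsto(1-\beta^w,1-\beta^b)$. This forces $\Sigma_{11}=\Sigma_{22}$. Whenever these entries differ, Theorem 2 identifies the model for an analyst who knows nothing about the baseline.

Without truncation, one could add any multiple of $(1-x,-x)$ to the mean and leave the law of $T_i$ unchanged. This is the unidentified direction of JKST. Theorem 2 therefore fails for unbounded baselines.

**Example 3** (The exceptions occur.) Let $P$ be uniform on the disc inscribed in the square, and let $\gamma_\pm(x)=\pm(1-x,-x)$. Reflection in the diameter with direction $\theta(x)$ preserves $\theta(x)\cdot\beta$ and exchanges the two tilts. The two pairs are thus rivals.

For $x<1$, one has $m^b(x)>1/2$ and the other has $m^b(x)<1/2$. So the count of two in Theorem 2 is attained, and Theorem 1 needs some condition on the baseline.

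**Example 4** (An explicit formula.) Suppose that $X_i$ has a density, and that $P$ is known to have a positive $C^1$ density $f$ on the closed square. Let $f_x$ be the tilted density. The conditional density of $T_i$ is
$$\pi_x(t)=\frac1{1-x}\int_{\max\{0,(t-1+x)/x\}}^{\min\{1,t/x\}}f_x\Big(b,\frac{t-xb}{1-x}\Big)\,db.$$
The limits of integration are the precinct level DD bounds.

For $x\notin\{0,1/2,1\}$, differentiation gives $\pi_x'(0+)=f_x(0,0)/\{x(1-x)\}$. The derivative drops by $f_x(1,0)/\{x(1-x)\}$ at $t=x$. The ratio of this drop to $\pi_x'(0+)$ is
$$e^{\gamma^b(x)}f(1,0)/f(0,0).$$
The drop at $t=1-x$ gives $\gamma^w$ in the same way. Thus $\gamma$ is determined up to a constant, and Lemma 1 determines the rest. Within this class of baselines, identification needs no rigidity.

## 7 Generality and limitation of the results

The results need no covariates, instruments or nearly homogeneous precincts. They do need Assumption 1, which is weaker than the assumption of JKST on the means and stronger on the residuals. An empty accepted set rejects the model at level $\alpha/2$. Aggregate data cannot confirm it, since $\beta_i^b=\beta_i^w=T_i$ reproduces any data. As in King's model, we ignore the discreteness of proportions in small precincts.

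Rigidity is a sufficient condition. It fails, for example, when the two coordinates of the baseline are exactly independent, and we have not verified it for a named parametric family. Theorem 2 and Example 4 give explicit alternatives.

The coverage in Theorem 3 is uniform over $\mathcal M$, but the rate is for a fixed true pair. Its constant is not explicit, and may be large when the residuals are small or nearly Gaussian. Computing $CI$ requires a nonconvex optimization. We make no claim about its length at the sample sizes of current applications.

## 8 Discussion

The regression of $T_i$ on $X_i$ gives one equation for two contextual curves. Under Assumption 1, the missing information comes from comparing the distributions of $T_i$ at different compositions. For a generic baseline these comparisons determine both curves, and they determine $B$ at nearly the parametric rate.

The datasets with known ground truth collected by JKST could be used to assess Assumption 1 directly. Extending the results to three or more groups is open. The lines $\ell_x$ then lie in a space of dimension at least three and need not cross, so a further argument is required.

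## Appendix A: Proof of Proposition 1

We count equations and unknowns along a finite dimensional family of perturbations, as in Sauer, Yorke and Casdagli (1991).

In each system the unknowns range over an open subset of some $\mathbb R^d$. For fixed unknowns, the equations are linear and homogeneous in $M$, with coefficients that depend smoothly on the unknowns. We first show that their real rank, as functionals of $M$, always exceeds $d$.

*(R1), $d=6$.* The seven equations integrate the functions $(e^{\delta\cdot\beta}-c)e^{(z+k\theta(x))\cdot\beta}$. These are linearly independent, so the rank is 7.

*(R2), $d=110$.* Each index contributes two unknowns for its line, two for $\delta_i$ and one for $c_i$. Each equation involves two distinct evaluation points. For fixed $i$, the 21 points $z_{ij}+\delta_i$ are distinct and lie on a line with direction $\theta(x_i)$. At most $i-1$ of them lie on the corresponding lines for earlier indices. So at least $21+20+\dots+1=231$ distinct points occur. A basis chosen among the equations must involve every one of them, so the rank is at least 116.

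*(R3), $d=88$.* The functionals $\partial_{\theta(x_i)}^kM(z_i)$ are independent, because the $z_i$ are distinct. Order $k$ imposes the vanishing of $21-k$ independent divided differences. The rank is 231.

*(R4), $d=110$.* The 231 equations are nonzero functionals supported at distinct points, so they are independent.

*(R5), $d=12$.* The equations integrate the functions $(\zeta\cdot\beta)^k\{v\cdot(1,\beta)\}e^{z\cdot\beta}$. These 13 functions are independent over $\mathbb C$. Their real and imaginary parts therefore span a real space of dimension at least 13.

For small $q$, the perturbed measure is nonnegative and has transform $M+q\hat\psi$, where $\hat\psi(z)=\int e^{z\cdot\beta}\psi(\beta)\,d\beta$ is positive on $\mathbb R^2$. Normalization does not affect the systems.

Each system involves derivatives of order at most 20 at no more than 462 real points. By Hermite interpolation, these derivatives of $q$, and hence of $q\hat\psi$, can be prescribed freely with $n_0=21\cdot462$. Thus the equations are affine in the coefficients of $q$, with rank at least $d+1$.

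Locally in the unknowns, solve $d+1$ of the equations for $d+1$ coefficients of $q$. The polynomials that admit a solution then lie in a smooth image of a set whose dimension is one less than that of the coefficient space. Such an image is null. Countably many neighborhoods cover the unknowns, which proves the first assertion.

When the unknowns are restricted to a compact set, the baselines that admit a solution form a weakly closed set. Hence the rigid baselines form a $G_\delta$ set in both topologies. They are dense by the first assertion, since continuous densities are dense in both. Q.E.D.

## Appendix B: Proof of Proposition 2

Constants may depend on the true pair, $L$, $\nu$ and $\tau$. We take $\tau\in(1/2,1)$.

### B.1 Preliminaries

Put $r=L+\rho+1$. For entire $F$, let $|F|_r$ be its maximum modulus on the ball of radius $r$ in $\mathbb C^2$. Let $F_x\in\mathcal H$ be the function $s\mapsto F(\gamma(x)+s\theta(x))$. By Cauchy's formula, $\|F_x\|$ controls $F_x$ and each of its derivatives on $|s|\le\rho-1$.

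For $x\ne y$, let $z_{xy}=\ell_x\cap\ell_y$. Its parameter on $\ell_x$ is
$$s=\frac{\det(\gamma(y)-\gamma(x),\theta(y))}{x-y},$$
so $|s|\le L$.

Define $A_x:\mathbb R^3\to\mathcal H$ by $A_xv=(v\cdot W)_x$. In setting (a), $A_x$ is injective because (R5) has no solution. Its least squares inverse $A_x^+$ is therefore bounded and Lipschitz in $x\in I$.

We use two facts about $\|\cdot\|_*$. First, multiplication by a fixed Lipschitz function, possibly operator valued, increases it by at most a constant factor. This follows by integration by parts.

Second, if $f$ is $\lambda$-Lipschitz and $a=\sup\|f\|\le\lambda$, then
$$a^2\le C\lambda\|f\|_*.\tag{5}$$
To see this, integrate over an interval of length $a|I|/(2\lambda)$ that contains a maximizer. On that interval, $f$ stays within $a/2$ of its value at the maximizer.

### B.2 The linearized problem

**Lemma 3** *Fix $C_0$. Let $F$ be entire with $|F(z)|\le C_0e^{2|z|}$, and let $v:I\to\mathbb R^3$ satisfy $|v|\le C_0$ and $v(l)=0$. In setting (b), suppose also that $v(x)=(v_0(x),(x-l)b)$ for some $b\in\mathbb R^2$. Then*
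$$\sup_I|v|+|F|_r\le C\epsilon^\tau,\qquad\text{where }\ \epsilon=\sup_{x\in I}\|F_x+A_xv(x)\|.$$

Proof: *Step 1.* We claim that there is an interval $I_0\subset I$, depending only on the true pair, on which the oscillation of $v$ is at most $C\epsilon$. We prove this for all entire $F$ and bounded $v$, so that rescaling is allowed.

A constant vector can be moved from $v$ into $F$ without changing $\epsilon$. If the claim fails for $I_0$, there is therefore a sequence $(F_n,v_n)$ with $\epsilon_n\to0$, with $\sup_{I_0}|v_n|=1$, and with $v_n=0$ at the left endpoint of $I_0$. Subtracting the two values at a crossing eliminates $F_n$ and gives
$$|(v_n(x)-v_n(y))\cdot W(z_{xy})|\le C\epsilon_n.\tag{6}$$
We choose $I_0$ and reach a contradiction in each of three cases.

*Setting (a), when there is no subinterval whose lines $\ell_x$ are all concurrent.* Take $I_0=I$. For each $x$, the continuous map $y\mapsto z_{xy}$ sweeps out a segment of $\ell_x$. By (R5), there are $y_1,y_2,y_3\ne x$ for which the vectors $W(z_{xy_k})$ are independent. They remain independent in a closed neighborhood of $x$.

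Finitely many such neighborhoods cover $I$. Pass to a subsequence along which $v_n$ converges at all the chosen $y_k$. By (6), $v_n$ converges uniformly to a continuous nonconstant $v$ with
$$(v(x)-v(y))\cdot W(z_{xy})=0\qquad\text{for } x\ne y.$$

Now choose $x_1,\dots,x_{22}$ successively. At each stage, the points $x$ where $v$ takes a new value form a nonempty open set. The points $x$ whose line passes through an earlier crossing form a closed set with empty interior. So we can keep the $v(x_i)$ distinct with no three lines concurrent. This solves (R4), a contradiction.

*Setting (a), when the lines over some subinterval all pass through a point $z$.* Put $W_k(x)=\partial_{\theta(x)}^kW(z)$ for $0\le k\le12$. This is a vector of polynomials of degree at most $k$. By (R5), some three of these vectors are independent at an interior point of the subinterval. Let $I_0$ be a smaller closed interval on which they stay independent.

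Differentiating along $\ell_x$ at $z$ gives, uniformly on $I_0$,
$$v_n(x)\cdot W_k(x)+\partial_{\theta(x)}^kF_n(z)\to0.$$
The second terms are polynomials of degree at most $k$ that are bounded on $I_0$, so they converge along a subsequence. By Cramer's rule, $v_n$ then converges uniformly on $I_0$ to a nonconstant rational function $v$. Each $v\cdot W_k$ is a polynomial of degree at most $k$.

If $v$ has a pole $x_*\in\mathbb C$, its leading Laurent coefficient solves (R5) with $\zeta=\theta(x_*)$. Otherwise $v$ is a nonconstant polynomial, and its leading coefficient solves (R5) with $\zeta=\theta'$. Both are contradictions.

*Setting (b).* Take $I_0=I$ and write $\gamma(x)=(x-l)\gamma_1$, with $\gamma_1=g\theta(0)+h\theta'$. Then
$$z_{xy}=\{g(x+y)-h\}\theta(0)+gxy\,\theta'-l\gamma_1.$$
Pass to a subsequence with $b_n\to b$. By (6) with $y=l$, the first coordinate of $v_n$ converges uniformly to the analytic function
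$$v_0(x)=-(x-l)\,b\cdot\nabla K(z_{xl}).$$
Since $\sup|v_n|=1$, we have $b\ne0$. The limit of (6) is
$$(x-y)\,b\cdot\nabla K(z_{xy})=v_0(y)-v_0(x),$$
and this extends analytically to all real $x,y$. Because $g\ne0$, Lemma 2 shows that $b\cdot\nabla K$ is constant. This contradicts nondegeneracy, and the claim is proved.

*Step 2.* Return to the $F$ and $v$ of the statement. Let $x_0$ be the left endpoint of $I_0$, and put $G=F+v(x_0)\cdot W$. By Step 1, $\|G_x\|\le C\epsilon$ on $I_0$.

Fix $x\ne y$ in $I_0$. Consider the real points $z$ with $|z-z_{xy}|<1$ for which $\det(z-\gamma(t),\theta(t))$ has opposite signs at $t=x$ and $t=y$. They form a nonempty open set. By continuity, each lies on some $\ell_t$ with $t\in I_0$, at a parameter
$$|s|\le\sqrt2(2L+1)\le\rho-1.$$
Hence $|G|\le C\epsilon$ on a fixed real square.

Since $|G(z)|\le Ce^{2|z|}$, Cauchy's estimates show that its Taylor polynomial of degree $n$ is within $(C/n)^n$ of $G$ on the ball of radius $r$. By Bernstein's inequality in each variable, a polynomial of degree $n$ bounded by 1 on the square is bounded by $C^n$ on that ball. Therefore, for some $C_1>1$ and all $n\ge1$,
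$$|G|_r\le C_1^n\epsilon+(C_1/n)^n.$$
For small $\epsilon>0$, take $n=\lfloor(1-\tau)\log(1/\epsilon)/\log C_1\rfloor$. The first term is at most $\epsilon^\tau$ and the second is $o(\epsilon)$. If $\epsilon=0$, let $n\to\infty$. In all cases $|G|_r\le C\epsilon^\tau$.

If $I_0=I$, then $G=F$ and we are done. Otherwise we are in setting (a), and
$$\|A_x(v(x)-v(x_0))\|\le\epsilon+\|G_x\|\le C\epsilon^\tau\qquad\text{for all } x\in I.$$
Apply $A_x^+$ and use $v(l)=0$ to get $\sup|v|\le C\epsilon^\tau$. The bound on $F=G-v(x_0)\cdot W$ follows. Q.E.D.

### B.3 The nonlinear problem

Write $\Delta=\|\tilde\phi-\phi\|_*$ and $a_0=\sup_x\|\tilde\phi_x-\phi_x\|$. Since the means are bounded, it suffices to treat small $\Delta$. Put
$$F=\tilde M-M,\qquad \kappa(x)=\frac{M(\gamma(x))}{\tilde M(\tilde\gamma(x))},\qquad v=(\kappa-1,\ \tilde\gamma-\gamma),\qquad \eta=\sup|v|+|F|_r.$$
Note that $v(l)=0$.

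*Localization.* The class $\mathcal M$ is compact under weak convergence of baselines and uniform convergence of tilts. Any limit of candidates with $\Delta\to0$ is a rival, which is trivial by Theorem 1 or 2. By continuity its conditional laws agree with the true ones at every $x\in I$. At $x=l$ this gives $\tilde P=P$, and nondegeneracy then gives $\tilde\gamma=\gamma$. Hence $\eta\to0$ as $\Delta\to0$, uniformly over $\mathcal M$.

*A first bound.* Taylor's formula and Cauchy's estimates give
$$\kappa(x)\tilde M(z+\tilde\gamma(x)-\gamma(x))-M(z)=F(z)+v(x)\cdot W(z)+O(\eta^2).\tag{7}$$
This holds uniformly for $x\in I$ and $|z|\le r-1$, and also after taking gradients in $z$. Restricting to $z=\gamma(x)+s\theta(x)$ yields
$$M(\gamma(x))(\tilde\phi_x-\phi_x)=F_x+A_xv(x)+O(\eta^2).\tag{8}$$
Lemma 3 gives $\eta\le C(a_0+\eta^2)^\tau$. Since $2\tau>1$ and $\eta$ is small, it follows that
$$\eta\le Ca_0^\tau.\tag{9}$$

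*Conclusion in setting (b).* Each derivative of $\tilde\phi-\phi$ in $x$ is bounded uniformly over $\mathcal M$. The Landau–Kolmogorov inequality on an interval states that
$$\|f'\|_\infty\le C_n\big(\|f\|_\infty+\|f\|_\infty^{1-1/n}\|f^{(n)}\|_\infty^{1/n}\big).$$
For large $n$, it shows that $\tilde\phi-\phi$ has Lipschitz constant at most $Ca_0^\tau$. By (5), $a_0^{2-\tau}\le C\Delta$. Thus
$$\sup|\tilde m-m|\le C\eta\le C\Delta^{\tau/(2-\tau)}.$$
The exponent tends to 1 as $\tau\to1$, which proves the proposition in this setting.

*Conclusion in setting (a).* Here (5) gives only $a_0\le C\Delta^{1/2}$. By (9), this is enough to make the remainders in (7) and (8) of order $\Delta^\tau$. It remains to bound the linear terms in $\|\cdot\|_*$.

Let $\Pi_x=\mathrm{Id}-A_xA_x^+$, which is Lipschitz in $x$. Applying it to (8) removes $v$ and gives
$$\|\Pi_xF_x\|_*\le C\Delta^\tau.$$
Put
$$w(x)=-A_x^+F_x,\qquad G=F+w(l)\cdot W,\qquad a=\sup_x\|\Pi_xF_x\|.$$
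Then $G_x+A_x(w(x)-w(l))=\Pi_xF_x$. Lemma 3, applied to $(G,w-w(l))$, gives $|G|_r\le Ca^\tau$.

Since $\Pi_xF_x=\Pi_xG_x$, this function of $x$ has Lipschitz constant at most $C|G|_r\le Ca^\tau$. By (5), $a^{2-\tau}\le C\Delta^\tau$. Hence
$$|G|_r\le C\Delta^\sigma,\qquad \sigma=\frac{\tau^2}{2-\tau}<\tau.$$

Now rewrite the linear term in (8) as $G_x+A_x(v(x)-w(l))$ and apply $A_x^+$. This gives
$$\|v-w(l)\|_*\le C\Delta^\sigma.$$
Finally, the gradient of (7) at $z=\gamma(x)$ reads
$$M(\gamma(x))\{\tilde m(x)-m(x)\}=\nabla_z\big[G(z)+(v(x)-w(l))\cdot W(z)\big]_{z=\gamma(x)}+O(\Delta^\tau).$$
The functions $1/M(\gamma(x))$ and $\nabla W(\gamma(x))$ are Lipschitz in $x$. Therefore $\|\tilde m-m\|_*\le C\Delta^\sigma$. Since $\sigma\to1$ as $\tau\to1$, the proof is complete. Q.E.D.
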